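# Maximin Priority Lists: One Treatment Ranking for All Budgets under Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** A scarce treatment is usually allocated from a priority list that is fixed before the budget is known. When treatment effects differ across groups, the regimes that maximize the worst-group value at different budgets need not come from one list. We study how much of the maximin value a single, possibly randomized, list can secure at all budgets in a given target population. For linear contrasts with a common marginal effect and at least two standardized covariates with a positive density, a lossless list always exists if and only if the covariates are spherical. For arbitrary integrable contrasts, we prove that some list attains the integral of the least favourable quantile of the treatment effect. With linear contrasts and log-concave covariates, this is at least a fraction $1/e$ of the maximin value. If treatment is never harmful, a fraction $0.7176\ldots$ is attainable for any covariates and contrasts, and this constant is optimal when each group is measured against its own optimum. In general, the optimal fraction over budgets $p\ge p_0$ is asymptotic to $\log\log(1/p_0)/\log(1/p_0)$. No bound depends on the number of groups or covariates.

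*Keywords:* Budget constraint; Heterogeneity; Least favourable distribution; Maximin-projection learning; Treatment prioritization.

## 1. Introduction

In a single population, the best way to treat at most a fraction $p$ of patients is to rank them by conditional treatment effect and treat from the top (Bhattacharya and Dupas, 2012; Luedtke and van der Laan, 2016). The ranking does not involve $p$. One benefit score can therefore serve hospitals with different resources, and its quality can be summarized by a curve over all budgets (Yadlowsky et al., 2025).

Evidence often comes from several centres or periods whose treatment effects disagree. Following Meinshausen and Bühlmann (2015), Shi et al. (2018) proposed maximizing the worst value across such groups. Their Theorem 2 shows that, for spherical covariates and linear contrasts with a common marginal effect, the same projection is maximin among linear rules *at every threshold*. Their method thus produces a robust ranking as well as a robust regime. Later work has considered other uncertainty sets (Mo et al., 2021), minimax regret across sites (Zhang et al., 2024), and multiple outcomes (Lu et al., 2026). These papers do not ask whether one ranking remains reliable at all budgets.

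The difficulty is that the least favourable mixture of groups changes with the budget. A patient selected when resources are tight may then have to be dropped when they increase. In hypothesis testing, Huber and Strassen (1973) showed that this does not happen for classes generated by 2-alternating capacities. Failures of nestedness have been noted in fair classification (Divol and Gaucher, 2024) and with multi-level treatments (Gilster and Tang, 2026). To our knowledge, the loss from insisting on one maximin ranking has not been quantified for general heterogeneity.

In this paper, we give guarantees that require neither sphericity nor a common least favourable mixture. All groups are evaluated under the covariate distribution of the patients to be treated, and lists may use a lottery. There are two main results.

The first is an interchange theorem. At budget $p$, the maximin value is $\min_\lambda\int_0^p Q_\lambda(t)^+dt$, where $Q_\lambda$ is the upper quantile function of the effect under the mixture $\lambda$. We prove that one list always attains $\int_0^p\inf_\lambda Q_\lambda(t)^+dt$, for all $p$ at once. For linear contrasts and log-concave covariates, this loses at most a factor $e$. If the marginal effects are also nonnegative, the relative loss vanishes as $p\to0$.

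The second result concerns arbitrary covariates and contrasts. When no effect is negative, a logarithmic average of the budget-specific regimes attains a fraction $\kappa^*=0.7176\ldots$ of any attainable concave benefit targets. The constant is optimal for relative efficiency. For the unnormalized maximin value, we show only that the best constant lies in $[\kappa^*,\sqrt3/2]$. When effects may have either sign, no constant fraction is possible. The same construction then attains the optimal order, including its leading constant.

The proof of the first result is a separation argument in the manner of Strassen (1965). The second construction is a fractional form of randomized doubling from incremental optimization (Chrobak et al., 2008; Lin et al., 2010). Used directly, that method inflates the budget by $e$ and gives the fraction $1/e$ for nonnegative effects. The contributions here are the interchange theorem and the sharp guarantees with their matching examples.

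Section 2 sets up the problem and gives a toy example. Section 3 states the main results, and Section 4 treats computation and estimated contrasts. Section 5 discusses extensions. Proofs are in Sections A–E.

## 2. Preliminaries and a toy example

### 2.1. Preliminaries

For groups $g=1,\dots,G$, let $C_g(x)$ be the contrast function, that is, the conditional average treatment effect at $x\in\mathbb R^s$. Let $X$ have the covariate distribution $\mu$ of the target population. Throughout, $\mathrm E|C_g(X)|<\infty$. Evaluating every group under $\mu$ covers both the main setting of Shi et al. (2018) and the alternative in their Section 7.1.

A regime is a measurable function $d:\mathbb R^s\to[0,1]$ giving the probability of treatment. Its value difference from treating nobody is
$$\mathrm{VD}_g(d)=\mathrm E\{C_g(X)d(X)\}.$$
For $\lambda$ in the probability simplex of $\mathbb R^G$, put $C_\lambda=\sum_g\lambda_gC_g$. A lower bound on $\min_g\mathrm{VD}_g$ applies to any new group whose contrast is some $C_\lambda$. The maximin value at budget $p\in(0,1]$ is
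$$v(p)=\max_{d:\ \mathrm Ed\le p}\ \min_g\mathrm{VD}_g(d).$$
The maximum exists by weak* compactness of the set of regimes. The function $v$ is nonnegative, nondecreasing and concave.

For an integrable variable $W$, define $Q_W(t)=\max\{y:\Pr(W\ge y)\ge t\}$ for $0<t<1$. Write $Q_\lambda$ when $W=C_\lambda(X)$, and $y^+=\max(y,0)$. By the Neyman–Pearson lemma,
$$\max_{\mathrm Ed=p}\mathrm E(C_\lambda d)=\int_0^pQ_\lambda(t)\,dt,\qquad \max_{\mathrm Ed\le p}\mathrm E(C_\lambda d)=\int_0^pQ_\lambda(t)^+dt. \tag{1}$$
The minimax theorem then gives
$$v(p)=\min_\lambda\int_0^pQ_\lambda(t)^+dt. \tag{2}$$

A *priority list* is a family of regimes $(D_p)_{0<p\le1}$ such that
$$\mathrm ED_p\le p,\qquad D_p\le D_{p'}\quad\text{whenever }p\le p'.$$
Each patient draws one uniform lottery number $U$ and is treated at budget $p$ if $U<D_p(X)$. Nobody loses treatment when the budget grows. The patient's rank is the infimum of the budgets at which he or she is treated.

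### 2.2. A toy example

Take two groups and the following population.

Table 1: Contrasts in the toy example.

| Patient type | a | b | c | others |
|---|---|---|---|---|
| Share | 0.05 | 0.05 | 0.25 | 0.65 |
| $C_1$ | 20 | 0 | 8 | 0 |
| $C_2$ | 0 | 20 | 4 | 0 |

At $p=0.1$, treating a and b uniquely maximizes the average of the two values, and gives each group 1. At $p=0.3$, treating b and c uniquely maximizes $\mathrm{VD}_2$, and gives each group 2. These are therefore the unique maximin regimes. Type a is treated only at the smaller budget, so no list attains both.

Reusing a score outside the budget for which it was chosen can be costly. Ranking by $C_2$ is maximin at $p=0.3$. At $p=0.05$, it gives group 1 nothing, although $v(0.05)=1/2$.

## 3. Maximin priority lists

We first show that the exact solution available for spherical covariates characterizes those distributions.

**THEOREM 1 (EXACT OPTIMALITY).** *Let $s\ge2$. Assume that $X$ has mean zero, identity covariance and an everywhere positive density. The following are equivalent.*

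*(i) $X$ is spherically distributed.*

*(ii) For every collection of contrasts $C_g(x)=c_0+\beta_g^Tx$, some priority list satisfies $\min_g\mathrm{VD}_g(D_p)=v(p)$ for all $p$.*

*(iii) Statement (ii) holds for $G=2$.*

Beyond sphericity, a general theory must therefore allow some loss.

### 3.1. A quantile guarantee and its geometry

Define the *least favourable quantile*
$$b(t)=\inf_\lambda Q_\lambda(t),\qquad 0<t<1.$$

**THEOREM 2 (INTERCHANGE).** *For any $\mu$ and any integrable contrasts, there is a priority list such that*
$$\min_g\mathrm{VD}_g(D_p)\ \ge\ \int_0^p b(t)^+dt\qquad\text{for all }p\in(0,1]. \tag{3}$$

Compared with (2), using one list costs no more than moving the minimum inside the integral. There is no loss at $p$ if one mixture minimizes $Q_\lambda(t)$ for all $t\le p$. In the spherical model of Theorem 1, this holds for every $p\le1/2$.

REMARK 3.1. Let $Z=(C_1(X),\dots,C_G(X))$. Then $b(t)(1,\dots,1)$ is the highest diagonal point for which every upper half-space through it has probability at least $t$ under the law of $Z$. It is known that a point of half-space depth at least $t$ is the mean of a subpopulation of size $t$; see Koshevoy and Mosler (1997) for such sets of means and Huang et al. (2019, Theorem 1.1) for a comparison. Theorem 2 realizes a whole path of such points with *disjoint* subpopulations.

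**THEOREM 3 (LOG-CONCAVE COVARIATES).** *Assume that $X$ has a log-concave density and that $C_g(x)=c_g+\beta_g^Tx$, with arbitrary $c_g$ and $\beta_g$. The list of Theorem 2 satisfies*
$$\min_g\mathrm{VD}_g(D_p)\ge v(p)/e\qquad\text{for all }p\in(0,1].$$
*If also $\mathrm EC_g(X)\ge0$ for every $g$, the same list satisfies*
$$\min_g\mathrm{VD}_g(D_p)\ge\left\{1-\frac1{e\log(1/p)}\right\}v(p)\qquad\text{for all }p\le1/e.$$

REMARK 3.2. Treatment may harm some patients, and marginal effects may differ across groups. The second bound guarantees 84% of the maximin value at a 10% budget and 92% at a 1% budget, whatever $G$ and $s$.

### 3.2. Sharp guarantees for arbitrary covariates

Call $u_1,\dots,u_G$ *attainable targets* if they are nonnegative, nondecreasing and concave on $(0,1]$, and for each $q$ some regime $d_q$ satisfies
$$\mathrm Ed_q\le q,\qquad \mathrm{VD}_g(d_q)\ge u_g(q)\quad\text{for all }g.$$
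The choice $u_g=v$ gives the maximin value.

A second choice measures each group against its own optimum $O_g(p)=\max_{\mathrm Ed\le p}\mathrm{VD}_g(d)$, assumed positive. Let
$$\rho=\inf_p\ \max_{\mathrm Ed\le p}\ \min_g\frac{\mathrm{VD}_g(d)}{O_g(p)},\qquad \rho_{\rm list}=\sup_{D}\ \inf_p\ \min_g\frac{\mathrm{VD}_g(D_p)}{O_g(p)},$$
where the supremum is over priority lists. The targets $u_g=\rho O_g$ are attainable. This relative efficiency extends the maximin correlation criterion in equation (6) of Shi et al. (2018).

Put $d_q=d_1$ for $q>1$. For $r\ge1$ and $a\ge0$, consider
$$D_p(x)=\min\left\{1,\ \frac1r\int_a^{rp}d_q(x)\,\frac{dq}{q}\right\}, \tag{4}$$
where the integral is zero if $rp\le a$. As the budget passes $p$, this list spends the increment on the regime designed for the larger budget $rp$.

Let $r_*=1.69\ldots$ solve $\log r=r^2e^{-r}$ in $(1,2)$, and define
$$\kappa^*=\frac{1+\log r_*}{r_*}-e^{-r_*}=0.7176\ldots .$$

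**THEOREM 4 (NONNEGATIVE EFFECTS).** *Assume $C_g\ge0$ for all $g$, with $\mu$ and the contrasts otherwise arbitrary.*

*(i) For any attainable targets, some priority list satisfies $\mathrm{VD}_g(D_p)\ge\kappa^*u_g(p)$ for all $g$ and $p$. In particular, some list attains $\kappa^*v(p)$ at every budget, and $\rho_{\rm list}\ge\kappa^*\rho$.*

*(ii) The infimum of $\rho_{\rm list}/\rho$ over all such models equals $\kappa^*$. Hence the constant in (i) is optimal for general targets.*

*(iii) For the particular targets $u_g=v$, no constant larger than $\sqrt3/2$ is valid for all such models.*

With negative effects, the truncation in (4) can remove benefits that were offsetting harms. Let $K(p_0)$ be the supremum of the constants $K$ such that, for every $G$, $\mu$ and integrable contrasts, some list attains $Kv(p)$ for all $p\in[p_0,1]$.

**THEOREM 5 (EFFECTS OF EITHER SIGN).** *Let $p_0<1/e$, and let $r>1$ solve $re^{-r}=p_0$. For any integrable contrasts and attainable targets, some priority list satisfies*
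$$\mathrm{VD}_g(D_p)\ge\frac{\log r}{r}\,u_g(p)\qquad\text{for all }g\text{ and all }p\in[p_0,1].$$
*Moreover,*
$$K(p_0)=\{1+o(1)\}\,\frac{\log\log(1/p_0)}{\log(1/p_0)}\qquad\text{as }p_0\to0.$$
*The upper bound on $K(p_0)$ already holds with two groups, two standardized discrete covariates, and linear contrasts with a common marginal effect.*

REMARK 3.3. The examples in Theorem 5 satisfy the contrast model of Shi et al. (2018); only sphericity fails. Within that model, the guaranteed fraction is thus 1 for spherical covariates with a positive density, at least $1/e$ for log-concave covariates, and arbitrarily small in general.

## 4. Estimation procedure

Let $\hat C_g$ be estimated contrasts, obtained for example by A-learning (Murphy, 2003). Given $n\ge3$ future patients with covariates $x_1,\dots,x_n$, take $\mu$ to be their empirical distribution. Each estimated maximin value $\hat v(k/n)$ is the value of a linear program. The best list for these budgets solves one further linear program:
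$$\begin{aligned}
\text{maximize}\quad&\kappa\in[0,1]\\
\text{subject to}\quad&0\le D_{i1}\le\dots\le D_{in}\le1, && i=1,\dots,n,\\
&\textstyle\sum_iD_{ik}\le k, && k=1,\dots,n,\\
&\textstyle n^{-1}\sum_i\hat C_g(x_i)D_{ik}\ge\kappa\,\hat v(k/n), && \text{all } g,k.
\end{aligned}$$
Here $D_{ik}$ is the probability that patient $i$ is treated at budget $k/n$, and budgets hold in expectation over the lottery.

The optimal value $\hat\kappa$ reports the price of one list for the problem at hand. By Theorem 4, $\hat\kappa\ge\kappa^*$ if all $\hat C_g\ge0$. By Theorem 5, in every case $\hat\kappa\ge(\log r)/r$, where $re^{-r}=1/n$.

Estimation error does not accumulate across budgets.

**PROPOSITION 1.** *For any $\mu$, let $\delta=\max_g\int|\hat C_g-C_g|\,d\mu$. Suppose a list attains $\kappa(p)\hat v(p)$ for the estimated contrasts on a set of budgets, where $0\le\kappa(p)\le1$. Then, simultaneously on that set,*
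$$\min_g\mathrm{VD}_g(D_p)\ge\kappa(p)v(p)-2\delta.$$

*Proof.* The true and estimated values of any regime differ by at most $\delta$. Hence $|\hat v-v|\le\delta$, and the true value of $D_p$ is at least $\kappa(p)\{v(p)-\delta\}-\delta$. ∎

REMARK 4.1. For fixed $G$ and $s$, root-$m$ consistent estimators of linear contrasts, based on $m$ patients per group, give $\delta=O_p(m^{-1/2})$. Neither uniqueness of the maximin regime nor linear independence of the $\beta_g$ is needed.

## 5. Discussion

### 5.1. An alternative formulation: composite testing

The bounds for (4) in Section D use only that cost and benefit are positive linear functionals of the regime. They therefore also hold with group-specific covariate distributions and a budget imposed in each group.

They apply equally to testing. For any composite null and alternative, the supremum $\pi(\alpha)$ of worst-case power over level-$\alpha$ tests is nonnegative, nondecreasing and concave. Apply (4) to nearly maximin tests on a fine geometric grid of levels. For each $\varepsilon>0$, this gives one randomized p-value whose worst-case power is at least $(\kappa^*-\varepsilon)\pi(\alpha)$ at every level. No capacity condition is required.

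### 5.2. Extensions

If $\mu$ has no atoms and only finitely many budgets matter, the lottery can be removed. The theorem of Dvoretzky et al. (1951) replaces the increments of a list by disjoint sets with the same sizes and the same values in all groups. The resulting score need not be linear.

Two questions remain open. We have not determined the best constant for the unnormalized maximin value with nonnegative effects, which lies between $\kappa^*$ and $\sqrt3/2$. We also do not know whether the constants in Theorem 3 are optimal.

## A. Proof of Theorem 1

*(i) implies (ii).* Let $\beta^\circ$ be the point of smallest norm in the convex hull of the $\beta_g$, and put $C^\circ(x)=c_0+\beta^{\circ T}x$. If $\beta^\circ=0$, then (2) gives $v(p)\le pc_0^+$. The list $D_p=pI(c_0>0)$ attains this bound.

Otherwise, let $D_p$ be the nested upper level sets of $C^\circ$ that attain the second maximum in (1). Sphericity gives $\mathrm E(X\mid\beta^{\circ T}X)=\beta^\circ\beta^{\circ T}X/\|\beta^\circ\|_2^2$. Also $\beta_g^T\beta^\circ\ge\|\beta^\circ\|_2^2$ and $\mathrm E(\beta^{\circ T}XD_p)\ge0$. Therefore
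$$\mathrm{VD}_g(D_p)=c_0\mathrm ED_p+\frac{\beta_g^T\beta^\circ}{\|\beta^\circ\|_2^2}\mathrm E(\beta^{\circ T}XD_p)\ge\mathrm E(C^\circ D_p)\ge v(p).$$
This list ranks patients by the maximin projection of Shi et al. (2018).

Clearly (ii) implies (iii).

*(iii) implies (i).* For $0<p<1$, put
$$h_p(\beta)=\max_{\mathrm Ed=p}\mathrm E(\beta^TXd)=\int_0^pQ_{\beta^TX}(t)\,dt.$$
This function is convex, positively homogeneous and positive away from zero. It therefore has a minimizer on every hyperplane $H$ that does not contain zero.

Fix $H$ and $0<p_1<p_2<1$. Let $\beta_i$ be any minimizer of $h_{p_i}$ on $H$, and use $\beta_1,\beta_2$ as the two groups. By Chebyshev's inequality, we can choose $c_0$ so large that $Q_\lambda(p_2)>0$ for all $\lambda$. Then (2) gives
$$v(p_i)=c_0p_i+h_{p_i}(\beta_i),$$
which is the optimum for group $i$ alone. By uniqueness in the Neyman–Pearson lemma, an exactly maximin list has $D_{p_i}=I(\beta_i^Tx>t_i)$ almost everywhere, for finite $t_i$.

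The density is positive, so these half-spaces can be nested only if $\beta_1$ is a positive multiple of $\beta_2$. Both lie in $H$, so $\beta_1=\beta_2$. Thus all $h_p$ have the same minimizer on $H$.

Now let $\beta\ne0$ be a point where $h_p$ and $h_{1/2}$ are differentiable. It minimizes $h_p$ on the hyperplane through $\beta$ with normal $\nabla h_p(\beta)$. That hyperplane avoids zero because $\beta^T\nabla h_p(\beta)=h_p(\beta)>0$. Hence $\beta$ also minimizes $h_{1/2}$ there, and the two gradients are parallel. Euler's identity yields $\nabla\log h_p(\beta)=\nabla\log h_{1/2}(\beta)$.

Both logarithms are locally Lipschitz on the connected set $\mathbb R^s\setminus\{0\}$. It follows that $h_p=k(p)h_{1/2}$ for some function $k$. Differentiating in $p$ shows that the law of $\beta^TX/h_{1/2}(\beta)$ does not depend on $\beta$; such distributions were studied by Eaton (1981). Comparing variances gives $h_{1/2}(\beta)\propto\|\beta\|_2$. The law of $\beta^TX$ therefore depends only on $\|\beta\|_2$, and $X$ is spherical. ∎

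## B. Proof of Theorem 2

We first reduce to finitely many budgets.

**LEMMA 1.** *Let $J=(0,1]$ or $J=[p_0,1]$ with $p_0>0$, and let $f_1,\dots,f_G$ be continuous on $J$. Suppose that, for each finite $F\subset J$ and each $\varepsilon>0$, there are regimes $(D_p)_{p\in F}$, nondecreasing in $p$, with $\mathrm ED_p\le p$ and $\mathrm{VD}_g(D_p)\ge f_g(p)-\varepsilon$. Then some priority list satisfies $\mathrm{VD}_g(D_p)\ge f_g(p)$ for all $g$ and all $p\in J$.*

*Proof.* Choose a countable dense set $F_\infty\subset J$ that contains the left endpoint if $J$ does. Exhaust it by finite sets and let $\varepsilon\to0$. Since $L^1(\mu)$ is separable, a diagonal subsequence converges weak* at every $p\in F_\infty$. The limits satisfy the budget and value inequalities. After modification on one null set, they are nondecreasing in $p$ everywhere.

Set $D_p=\sup\{D_q:q\in F_\infty,\ q\le p\}$, with an empty supremum equal to zero. Dominated convergence and continuity of $f_g$ extend the inequalities to $J$. ∎

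The function $b^+$ is nonincreasing and bounded by $Q_{C_1(X)}^+$, so it is integrable. Fix $0=t_0<t_1<\dots<t_n\le1$ and put $I_i=(t_{i-1},t_i)$. By Lemma 1, it suffices to find regimes $\phi_1,\dots,\phi_n$ with $\sum_i\phi_i\le1$ and
$$\mathrm E\phi_i\le|I_i|,\qquad \mathrm E(C_g\phi_i)\ge\int_{I_i}b(t)^+dt\quad\text{for all }i,g. \tag{5}$$
Their partial sums then satisfy (3) at $t_1,\dots,t_n$.

As $(\phi_i)$ ranges over regimes with $\sum_i\phi_i\le1$, the left-hand sides in (5) form a compact convex subset of a Euclidean space. Suppose (5) has no solution. Strict separation gives numbers $\alpha_i\ge0$ and $w_i\ge0$ and probability vectors $\lambda^i$ such that
$$\max_{(\phi_i)}\sum_i\mathrm E\{(w_iC_{\lambda^i}-\alpha_i)\phi_i\}<\sum_i\int_{I_i}\{w_ib(t)^+-\alpha_i\}\,dt. \tag{6}$$
Pointwise maximization shows that the left-hand side equals $\mathrm EW$, where
$$W=\max_i\{w_iC_{\lambda^i}(X)-\alpha_i\}^+.$$

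For $t\in I_i$, put $y(t)=w_ib(t)^+-\alpha_i$. If $y(t)>0$, then $b(t)>0$. Since $b(t)\le Q_{\lambda^i}(t)$,
$$\Pr\{W\ge y(t)\}\ge\Pr\{C_{\lambda^i}(X)\ge b(t)\}\ge t.$$
Hence $y(t)\le Q_W(t)$. This also holds when $y(t)\le0$, because $W\ge0$. The right-hand side of (6) is therefore at most $\int_0^1Q_W(t)\,dt=\mathrm EW$, a contradiction. ∎

## C. Proof of Theorem 3

An affine function of a log-concave vector has a log-concave survival function (Prékopa, 1973). The set $\{(z,y):z>0,\ \Pr(C_\lambda\ge y)\ge e^{-z}\}$ is thus convex. It is the hypograph of $f_\lambda(z)=Q_\lambda(e^{-z})$. Consequently $f_\lambda$, and also $B(z)=b(e^{-z})=\inf_\lambda f_\lambda(z)$, are concave and nondecreasing.

Let $d$ be a regime with $\mathrm Ed=e^{-z'}$, where $z'\ge0$. By (1) and Jensen's inequality, for every $\lambda$,
$$\min_g\mathrm{VD}_g(d)\le e^{-z'}\int_0^\infty f_\lambda(z'+u)e^{-u}du\le e^{-z'}f_\lambda(z'+1).$$
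Taking the infimum over $\lambda$ gives
$$\min_g\mathrm{VD}_g(d)\le e^{-z'}B(z'+1). \tag{7}$$

Fix $p=e^{-z}$. We may assume $v(p)>0$. Take $d$ to be maximin at $p$, so that $z'\ge z$. Since $b$ is nonincreasing,
$$\int_0^pb(t)^+dt\ge e^{-z'-1}B(z'+1)\ge v(p)/e.$$
With (3), this proves the first claim.

For the second claim, apply (7) to $d\equiv1$ to obtain $B(1)\ge0$. By concavity, $B(y+1)/y$ is then nonincreasing for $y>0$. Since $z'\ge z\ge1$,
$$v(p)\le e^{-z'}\frac{z'}{z}B(z+1)\le pB(z+1).$$
Concavity and monotonicity also give $B(z+u)\ge\{1-(1-u)^+/z\}B(z+1)$ for $u\ge0$. Using $\int_0^1(1-u)e^{-u}du=1/e$, we conclude that
$$\int_0^pb(t)^+dt=p\int_0^\infty B(z+u)e^{-u}du\ge\left(1-\frac1{ez}\right)pB(z+1)\ge\left(1-\frac1{ez}\right)v(p).\qquad∎$$

## D. Proof of Theorem 4

### D.1. The guarantee

Put $u_g(q)=u_g(1)$ for $q>1$. The assumptions on the targets imply
$$u_g(q)\ge u_g(p)\min(q/p,1). \tag{8}$$

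To ensure measurability in (4), fix $P>1$. Replace $d_q$ by the regime chosen for the largest element of $\{1,P^{-1},P^{-2},\dots\}$ not exceeding $q$. Then $\mathrm Ed_q\le q$ and $\mathrm{VD}_g(d_q)\ge u_g(q)/P$. The family (4) is nondecreasing in $p$, and
$$\mathrm ED_p\le\frac1r\int_0^{rp}dq=p.$$

Take $a=0$ and $r=r_*$. The measure $dq/(rq)$ has mass one on $[rpe^{-r},rp]$, so
$$D_p\ge\frac1r\int_{rpe^{-r}}^{rp}d_q\,\frac{dq}q.$$
Since $C_g\ge0$, inequality (8) gives
$$\mathrm{VD}_g(D_p)\ge\frac{u_g(p)}{Pr}\int_{re^{-r}}^r\min(y,1)\frac{dy}y=\frac{u_g(p)}P\left(\frac{1+\log r}r-e^{-r}\right)=\frac{\kappa^*u_g(p)}P.$$
Letting $P\downarrow1$ and applying Lemma 1 proves (i).

### D.2. A family of difficult populations

Fix $P>1$, $\varepsilon\in(0,1)$ and $n\ge1$. Take disjoint cells $A_0,A_1,\dots,A_n$ with
$$\mu(A_0)=\varepsilon q_1,\qquad \mu(A_j)=q_j=q_1P^{j-1}\quad(1\le j\le n),$$
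where $q_1>0$ is sufficiently small. Put $p_k=(1+\varepsilon)q_k$. Treating $A_0\cup A_k$ is feasible at budget $p_k$.

Write $d[A]$ for the mean of $d$ on $A$. For $\theta>0$ and nonnegative numbers $(\gamma_l)_{l\in\mathbb Z}$, define
$$F_k(d)=\theta\,d[A_0]+\sum_{j=1}^n\gamma_{j-k}\,d[A_j],\qquad k=1,\dots,n.$$
Each positive multiple of $F_k$ is the value difference of a nonnegative contrast that is constant on cells.

**LEMMA 2.** *Suppose $\sum_{i\le l}\gamma_i\le\Gamma P^l$ for all $l\in\mathbb Z$. Then every priority list has an index $k$ with*
$$F_k(D_{p_k})\le\theta+(1+\varepsilon)\,\Gamma\left(1-\frac1P+\frac1n\right).$$

*Proof.* Let $\Delta_{1j}=D_{p_1}[A_j]$, and let $\Delta_{ij}=D_{p_i}[A_j]-D_{p_{i-1}}[A_j]$ for $i\ge2$. These numbers are nonnegative. Put $T_0=0$ and $T_i=\sum_{j\ge1}q_jD_{p_i}[A_j]\le(1+\varepsilon)q_i$. Then
$$\sum_kF_k(D_{p_k})-n\theta\le\sum_{i,j}\Delta_{ij}\sum_{k\ge i}\gamma_{j-k}\le\Gamma\sum_{i,j}\Delta_{ij}\frac{q_j}{q_i}=\Gamma\sum_i\frac{T_i-T_{i-1}}{q_i}.$$
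The last sum equals $T_n/q_n+(1-1/P)\sum_{i<n}T_i/q_i$, which is at most $(1+\varepsilon)\{1+n(1-1/P)\}$. Divide by $n$. ∎

### D.3. Proof of (ii)

Write $r=r_*$ and set
$$\theta=re^{-r},\qquad\gamma(y)=\{\min(y,1)-\theta\}^+,\qquad H(y)=\int_0^y\gamma(z)\frac{dz}z.$$
The derivative of $H(y)/y$ has the sign of $\gamma(y)-H(y)$. This difference equals $\theta\{\log(y/\theta)\}^+$ for $y\le1$. For $y\ge1$, it equals $-\theta\log\theta-(1-\theta)\log y$, which decreases and vanishes at $y=r$ because $\log r=r\theta$. Hence
$$H(y)/y\le H(r)/r=(1-\theta)/r\qquad\text{for all }y>0.$$

Put $\gamma_l=\gamma(P^l)$. Since $\gamma$ is nondecreasing, $\sum_{i\le l}\gamma_i\le H(P^{l+1})/\log P$. Lemma 2 therefore applies with $\Gamma=P(1-\theta)/(r\log P)$. Denote its bound by $\kappa'$. Letting $n\to\infty$ and $\varepsilon\to0$, and then $P\downarrow1$, makes $\kappa'$ converge to
$$\theta+\frac{1-\theta}r=\frac{\log r}r+\frac1r-e^{-r}=\kappa^*.$$

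Fix $n,\varepsilon,P$, and give group $k$ the value difference $q_kF_k$. Treating $A_0\cup A_j$ gives group $k$ at least $\min(q_j,q_k)$. Now mix consecutive regimes of this form, using the zero regime below $p_1$ and the last regime above $p_n$. At every budget $p$, this gives all groups $k$ at least $\min(p,q_k)/(1+\varepsilon)$ simultaneously.

It remains to make these targets nearly proportional to the groups' own optima. Let $M$ bound all the contrasts and all $F_k(1)$. It can be chosen independently of $q_1$. Replace each group $k$ by $N$ copies. Give each copy an additional private cell of mass $q_k$, on which its contrast is $R$ and all other contrasts are zero. Choose $q_1$ so that the total mass is at most one. For each copy of group $k$,
$$R\min(p,q_k)\le O(p)\le(R+M)\min(p,q_k).$$
Hence $\rho\ge1/\{(1+\varepsilon)(R+M)\}$.

Given any list, take $k$ from Lemma 2. At budget $p_k$, some copy of group $k$ receives at most $Rp_k/N\le2Rq_k/N$ from its private cell. Its relative efficiency is at most $(\kappa'+2R/N)/R$. Therefore
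$$\frac{\rho_{\rm list}}\rho\le(1+\varepsilon)\left(1+\frac MR\right)\left(\kappa'+\frac{2R}N\right).$$
Let $N\to\infty$, then $R\to\infty$, and then take the earlier limits. The infimum is at most $\kappa^*$, and (i) gives equality.

### D.4. Proof of (iii)

Put $w=1+\sqrt3$, $P=w+2$, $\theta=1/w$ and $\gamma_l=(w^l-1/w)^+$. Give group $k$ the value difference $w^kF_k$. Treating $A_0\cup A_j$ gives every group at least $w^j$, so $v(p_j)\ge w^j$.

We have $\gamma_l=0$ for $l<0$. For $l\ge0$, comparing coefficients with the binomial expansion gives
$$\sum_{i\le l}\gamma_i=\left(1-\frac1w\right)\sum_{i=0}^l(l+1-i)w^i\le\left(1-\frac1w\right)(w+2)^l.$$
Apply Lemma 2 with $\Gamma=1-1/w$, and let $n\to\infty$ and $\varepsilon\to0$. Any fraction of $v$ that can always be guaranteed is at most
$$\frac1w+\left(1-\frac1w\right)\left(1-\frac1{w+2}\right)=\frac{\sqrt3}2.\qquad∎$$

## E. Proof of Theorem 5

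*The guarantee.* Use (4) with $a=p_0=re^{-r}$ and the measurable choice of $d_q$ from Section D.1. The measure $dq/(rq)$ has mass one on $[p_0,r]$, so the truncation in (4) is never active. By linearity and (8), for $p\ge p_0$,
$$\mathrm{VD}_g(D_p)\ge\frac{u_g(p)}{Pr}\left(1-\frac{p_0}p+\log r\right)\ge\frac{\log r}{Pr}\,u_g(p).$$
Let $P\downarrow1$ and apply Lemma 1. With $L=\log(1/p_0)$, we have $r-\log r=L$, so $K(p_0)\ge\{1+o(1)\}(\log L)/L$.

*The matching example.* For large $L$, set
$$w=\log L,\quad P=L\log L,\quad n=\lfloor L/\log P\rfloor,\quad p_k=\tfrac12P^{k-n},\quad a_k=w^{k-n}/L,$$
for $k=1,\dots,n$. All $p_k$ lie in $[p_0,1]$. Partition the population as follows, with contrasts constant on each cell.

| Cell | Mass | $\int_{\rm cell}C_1\,d\mu$ | $\int_{\rm cell}C_2\,d\mu$ |
|---|---|---|---|
| $A_0$ | $p_1/2$ | $1$ | $-1$ |
| $A_k$, $1\le k\le n$ | $p_k/2$ | $-1+a_k$ | $1+a_k$ |
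| remainder | at least $1/4$ | $0$ | $-2(n-1)$ |

Both marginal effects equal $1-n+\sum_ka_k$. The values of $(C_1,C_2)$ on $A_0$, $A_1$ and the remainder are not collinear. We may thus take $X$ to be the standardized version of $(C_1,C_2)$. The contrasts are then linear in $X$ with a common intercept.

Treating $A_0\cup A_k$ shows that $v(p_k)\ge a_k$. Suppose a list attains $\kappa v(p)$ on $[p_0,1]$ for some $\kappa>0$, and write $y_{kj}=D_{p_k}[A_j]$. Since $\mathrm{VD}_1(D_{p_n})\ge0$ and $a_j\le1/L$,
$$\sum_{j=1}^ny_{nj}\le(1-1/L)^{-1}. \tag{9}$$

Averaging the two groups' values at $p_k$ gives $\kappa\le\sum_{j\ge1}w^{j-k}y_{kj}$. The budget gives $\sum_{j\ge1}P^{j-k}y_{kj}\le2$, so the terms with $j>k$ contribute at most $2w/P=2/L$. Nestedness gives $y_{kj}\le y_{nj}$. Therefore
$$\kappa\le\sum_{j=1}^kw^{j-k}y_{nj}+\frac2L.$$
Average over $k$ and use (9):
$$\kappa\le\frac1{n(1-1/w)(1-1/L)}+\frac2L=\{1+o(1)\}\frac{\log L}L.\qquad∎$$
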